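# When Are Per-Agent Rewards Essential? The Multi-Agent Advantage for Every Dependency Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-agent reinforcement learning (MARL) with language models, each of $K$ agents writes one segment of a response and receives its own reward. In single-agent reinforcement learning (SARL), only the average reward is observed. We determine how much the $K$ rewards can be worth, for every pattern of dependence among the subtasks.

The answer is an inclusion–exclusion norm $\Lambda$ of the dependency hypergraph. For every policy class, SARL needs at most $\Lambda^2$ times as many rollouts as MARL, and for some class it needs that many. Both statements hold up to factors polynomial in $K$, the inverse accuracy and the log-size of the class, and up to factors $O(K)$ in the accuracy.

Consequently, neither independent nor fully dependent subtasks allow more than a polynomial advantage, but partially dependent subtasks do. In an explicit cross-review task with outputs of polynomial length, MARL needs $O(\sqrt K)$ rollouts and every SARL algorithm needs $2^{\Omega(\sqrt K)}$. When responses must pass local validity checks, a super-polynomial advantage is possible exactly when the hypergraph is cyclic. The same norm determines how much task misalignment a single agent can tolerate.

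## 1 Introduction

A complex language task can be trained as a whole, from one outcome reward. It can also be divided among planners, solvers and reviewers that are graded separately. The second design requires a reward model for every role, so one would like to know what those additional rewards buy.

Su and Wu (2026) posed this as a question about sample complexity. In their model, $K$ agents write consecutive segments and the task reward is the average of $K$ local rewards. They derived PAC upper bounds for independent and for fully dependent subtasks, introduced a measure of task misalignment, and left partial dependence open.

**Existing Gap.** A comparison of two upper bounds cannot show that one framework needs more data than the other. The bounds of Su and Wu also treat a policy's expected reward on a sampled prompt as known, so they do not charge for exploration. Work on process and outcome rewards gives an equivalence for Markov rewards and a separation for one parametric reward family. It leaves the structural question unanswered: **for which patterns of dependence can a policy class be efficiently learnable from per-agent rewards, but not from their average?**

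**Challenges.** *First*, a single agent can create its own credit signals, by replacing parts of a response with default text and comparing outcomes. A lower bound has to defeat every adaptive experiment of this kind. *Second*, the usual hard instances hide a rewarding response among many others, and this defeats MARL too. A separation needs local rewards that reveal the best policy on typical rollouts, yet cancel in the average on essentially every response the learner can construct.

**Contribution.** We compare the minimax numbers of rollouts of the two frameworks on the same policy class.

- We characterize each sample complexity, for every class, by a coverage coefficient (Theorems 1 and 2).
- Our main result identifies the largest possible advantage of MARL, for every dependency structure, as the square of its *splicing norm* (Theorem 3). This gives a necessary and sufficient condition for polynomial equivalence (Corollary 4).
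- We construct an explicit separation of $\log|\Pi|$ against $|\Pi|$ rollouts, with short outputs and only one trainable agent (Theorem 6).
- We prove an exact dichotomy for locally checked responses (Theorem 7), an exponential separation for on-policy training (Proposition 8), and matching bounds on the cost of misalignment (Theorem 9).

| The learner may submit | A super-polynomial advantage of MARL is possible |
|---|---|
| any response | exactly when the splicing norm is super-polynomial |
| responses that pass local checks | exactly when the structure is cyclic |
| responses generated by the policy class | already for independent subtasks |

## 2 Related Work

**Agentic LLM System.** Our model extends that of Su and Wu (2026) to arbitrary reward scopes. Le and Ta (2026) use dependence graphs to improve upper bounds for policy gradient methods. Assigning credit by substituting a default action goes back to Wolpert and Tumer (2001), and Deshmukh et al. (2026) study counterfactual credit in sequential teams. Theorem 3 shows that, over worst-case policy classes, signed combinations of such substitutions are essentially the best a single agent can do.

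**Theoretical Analysis of RL.** The closest results concern outcome supervision. Jia, Rakhlin and Xie (2025) prove that outcome and process rewards are polynomially equivalent in offline Markov decision processes under state-action coverage; see also Ren and Xie (2026). Their rewards are arranged along a chain. Our results determine, in the rollout model, which structures admit an equivalence of this kind.

Chen, Jia, Rakhlin and Xie (2025) prove an exponential separation when the rewards belong to a known generalized linear family. We place no parametric restriction on the local rewards, so our separations come from the dependency structure.

Semi-bandit and full-bandit feedback are compared by Audibert, Bubeck and Lugosi (2014), and additive slate rewards are exploited by Swaminathan et al. (2017). Worst-case bounds in those settings grow with the number of local actions, which for text is exponential in the output length. Our local coefficient is a smoothed form of coverability (Xie et al., 2023). The duality in Theorem 1 is in the spirit of Donoho and Liu (1991) and Foster et al. (2021).

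**Combinatorial Tools.** The proofs borrow the following ideas.

- The exact splicing coefficients are the counting numbers of Kikuchi (1951). Our general bound on them uses a decision-tree argument in the style of Ehrenfeucht and Haussler (1989).
- The general lower bound uses the acyclic groups of Otto (2012).
- The explicit lower bound uses lines from matching-vector codes (Yekhanin, 2008; Efremenko, 2012). It also uses pairwise consistency checks between secret-shared views, as in Ishai et al. (2007).

## 3 Preliminaries and Problem Formulation

**Notation.** We write $[K]=\{1,\dots,K\}$, and $\lesssim$ hides an absolute constant. For a tuple $y$, its restriction to the coordinates in $U$ is $y_U$. For a signed measure $\sigma$, the corresponding marginal is $\sigma_U$, and $\langle\sigma,f\rangle=\sum_y\sigma(y)f(y)$.

### 3.1 SARL and MARL Formulation

A prompt $x$ is drawn from an unknown distribution $\mathbb D$ on a countable set. Agent $j$ writes a segment $y_j$ from a finite set $\mathcal Y_j$. The response is $y\in\mathcal Y=\prod_j\mathcal Y_j$.

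A policy assigns a distribution $\pi(\cdot\mid x)$ on $\mathcal Y$ to each prompt. Any such distribution can be sampled by agents that take turns and read the preceding segments. The learner knows a finite class $\Pi$ of policies, in which agents may or may not share parameters. A bounded Lipschitz class with $d$ parameters reduces to this case by covering, with $\log|\Pi|=\tilde O(d)$ (Su and Wu, 2026).

**Task decomposition.** A *structure* is a list of *scopes* $\mathcal S=(S_1,\dots,S_K)$ with $i\in S_i\subseteq[K]$. The local rewards $r_i$ are unknown, arbitrary functions with values in $[0,1]$, and
$$
\overline R(x,y)=\frac1K\sum_{i=1}^K r_i(x,y_{S_i}),\qquad J(\pi)=\mathbb E_{x\sim\mathbb D,\;y\sim\pi(\cdot\mid x)}\,\overline R(x,y).
$$
We use four examples. The first two are those of Su and Wu.

- *Independent:* $S_i=\{i\}$.
- *Fully dependent:* $S_i=[i]$.
- *Fork–join:* a planner, two workers and an aggregator, with scopes $\{1\},\{1,2\},\{1,3\},\{2,3,4\}$.
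- *Cross-review:* $L$ drafters and $L$ reviewers, so $K=2L$. For $i\le L$, we have $S_i=\{i\}$ and $S_{L+i}=\{L+i\}\cup([L]\setminus\{i\})$. Reviewer $i$ is graded against all drafts except draft $i$.

**Rollouts.** In a rollout, the learner sees a fresh prompt $x$ and submits any response $y$. The environment produces the $K$ numbers $r_i(x,y_{S_i})+\xi_i$. The noise vector is drawn afresh from an unknown law whose coordinates have mean zero and variance at most one.

A MARL learner sees all $K$ numbers. A SARL learner sees only their average. Both may use unlimited computation. A single learner can simulate $K$ learners on the same data, so for a fixed class, feedback is the only possible source of a statistical advantage.

### 3.2 Sample Complexity under the PAC Framework

**Definition 1.** $N_{\rm MARL}(\varepsilon)$ is the least $N$ with the following property. Some MARL learner uses $N$ rollouts and, on every task with structure $\mathcal S$, returns a policy $\hat\pi$ satisfying
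$$J(\hat\pi)\ge\max_{\pi\in\Pi}J(\pi)-\varepsilon$$
with probability at least $2/3$. We define $N_{\rm SARL}(\varepsilon)$ in the same way.

Clearly $N_{\rm MARL}\le N_{\rm SARL}$. Our lower bounds allow $\hat\pi\notin\Pi$, while our algorithms return members of $\Pi$. Throughout, $0<\varepsilon\le1$.

Let $\mathcal F$ be the set of functions $f(y)=\frac1K\sum_i f_i(y_{S_i})$ with all $|f_i|\le1$. Define
$$
\|\sigma\|_{\mathcal S}=\max_{f\in\mathcal F}\langle\sigma,f\rangle=\frac1K\sum_i\|\sigma_{S_i}\|_1 .
$$

**Definition 2 (Coverage).** The *local coverage* $C_\kappa$ is the least $C$ such that, for every $x$, there are distributions $\mu_i$ on $\mathcal Y_{S_i}$ with the following property. For each $\pi\in\Pi$, some measure $0\le\pi^\circ\le\pi(\cdot\mid x)$ of mass at least $1-\kappa$ satisfies $\pi^\circ_{S_i}\le C\mu_i$ for all $i$.

The *outcome coverage* $D_\kappa$ is the least $D$ such that, for every $x$, there is a distribution $\nu$ on $\mathcal Y$ with the following property. For each $\pi\in\Pi$, some signed measure $\sigma\ll\nu$ satisfies
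$$\|\sigma-\pi(\cdot\mid x)\|_{\mathcal S}\le\kappa,\qquad \sum_y\frac{\sigma(y)^2}{\nu(y)}\le D.$$

### 3.3 The Splicing Norm

Let $\Delta$ be the family of sets contained in some scope. Fix a default response. The *splice* $y^U$ agrees with $y$ on $U$ and with the default elsewhere.

We want to recover the reward of $y$ from a combination $\sum_{U\in\Delta}c_U\overline R(x,y^U)$. Reward $i$ sees only $U\cap S_i$, which leads to the following definition.

**Definition 3.** For $c\in\mathbb R^\Delta$, let
$$
\operatorname{err}(c)=\frac1K\sum_{i=1}^K\sum_{W\subseteq S_i}\Big|\sum_{U:\,U\cap S_i=W}c_U-\mathbf 1[W=S_i]\Big|.
$$
The *splicing norm* at tolerance $\beta\in[0,1/2]$ is
$$\Lambda_\beta=\min\{\|c\|_1:\operatorname{err}(c)\le\beta\}.$$

This quantity depends only on the structure. Inclusion–exclusion gives $1/2\le\Lambda_\beta\le\Lambda_0<2^K$.

## 4 Main Results

All proofs are in the appendices.

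### 4.1 Sample Complexity Bounds for SARL and MARL

**Theorem 1 (SARL).** For every structure and every class,
$$
N_{\rm SARL}(\varepsilon)\lesssim\frac{D_{\varepsilon/4}\log(2|\Pi|)}{\varepsilon^2},\qquad D_{4\varepsilon}\le\max\{N_{\rm SARL}(\varepsilon),\,\varepsilon^{-2}\}.
$$

**Theorem 2 (MARL).** For every structure, every class and every $\kappa\in(0,1)$,
$$
N_{\rm MARL}(\varepsilon)\lesssim\frac{C_{\varepsilon/4}\log(2|\Pi|)}{\varepsilon^2},\qquad C_\kappa\le4K\,N_{\rm MARL}\Big(\frac{\kappa}{2K}\Big)+\frac{8K}{\kappa}.
$$

MARL therefore has to cover each scope separately. SARL has to match all scopes at once, by reweighting a single distribution of responses.

### 4.2 Relative Sample Efficiency

**Theorem 3 (The multi-agent advantage).** Fix any structure and any $\beta\in[0,1/2]$.

**(i)** For all segment spaces and every class $\Pi$,
$$
N_{\rm SARL}(2\beta+\varepsilon)\lesssim\Lambda_\beta^2\,\frac{C_{\varepsilon/4}\log(2|\Pi|)}{\varepsilon^2}
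\lesssim\Lambda_\beta^2\Big(N_{\rm MARL}\Big(\frac{\varepsilon}{8K}\Big)+\frac1\varepsilon\Big)\frac{K\log(2|\Pi|)}{\varepsilon^2}.
$$

**(ii)** Suppose $\beta>0$ and $\Lambda_\beta\ge12K/\beta$. Then there are finite segment spaces and a class with $\log|\Pi|\lesssim K$ such that
$$
N_{\rm MARL}(\varepsilon)\lesssim\frac{K^2}{\varepsilon^2}\ \text{ for all }\varepsilon,\qquad N_{\rm SARL}\Big(\frac{\beta}{8K}\Big)\ge\Lambda_\beta^2 .
$$

The algorithm in (i) is non-adaptive and submits only splices. The lower bound in (ii) holds against all adaptive algorithms, and the exponent of $\Lambda_\beta$ is the same in both parts.

Say that SARL *keeps pace* on a family of structures if a single polynomial in $K$, $1/\varepsilon$, $\log|\Pi|$ and $N_{\rm MARL}(\varepsilon/(16K))$ bounds $N_{\rm SARL}(\varepsilon)$. The bound must hold for all structures in the family, all segment spaces, all classes and all $\varepsilon$.

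**Corollary 4.** SARL keeps pace on a family of structures if and only if $\Lambda_\beta\le\operatorname{poly}(K,1/\beta)$ on that family.

Two combinatorial notions help to evaluate this criterion.

A structure is *acyclic* if it has a *join tree*: a tree on $[K]$ in which $\{i:j\in S_i\}$ is connected for every $j$. The independent and fully dependent structures are acyclic, as are chains.

A *critical group* is an inclusion-minimal set outside $\Delta$. No reward sees the whole group, but every proper subgroup is seen by some reward. Let $h$ be the largest size of a critical group, with $h=0$ if there is none.

**Proposition 5.**

- **(a)** An acyclic structure has $\Lambda_0\le2K-1$. If some scope equals $[K]$, then $\Lambda_0=1$.
- **(b)** If all scopes have size at most $w$, then $\Lambda_0\le K3^w$.
- **(c)** If $h>0$, then $(1-\beta K/h)\,2^h-1\le\Lambda_\beta\le(2K+1)^{h\ln K}$.

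The advantage is thus not monotone in the amount of dependence. It is polynomial at both extremes, whereas cross-review has $h=K/2$ and $\Lambda_{1/4}\ge2^{K/2-1}-1$.

The segment spaces in Theorem 3(ii) are very large. The next theorem shows that a large critical group already gives a separation with short outputs.

**Theorem 6 (Explicit separation).** Suppose $h\ge2000$. Let $p$ be the largest prime with $16p^2\le h$, so that $p>\sqrt h/8$. There is an explicit class of $2^{p-1}$ policies such that
$$
N_{\rm MARL}(\varepsilon)\lesssim\frac{p}{\varepsilon^2}\ \text{ for all }\varepsilon,\qquad N_{\rm SARL}\Big(\frac{h}{96K}\Big)\ge2^{p}.
$$
Each segment consists of $O(h^2)$ tokens from a vocabulary of size $p$. The policies differ only in the behaviour of one agent.

For cross-review at accuracy $1/192$, this gives $O(\sqrt K)$ rollouts for MARL and $2^{\Omega(\sqrt K)}$ for SARL. Up to a logarithmic factor, the single agent can do no better than test the policies one at a time.

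### 4.3 Restricted Exploration

A splice may be malformed, as when a worker implements an interface that the planner never specified. To model this, give each scope a known set $Z_i\subseteq\mathcal Y_{S_i}$ of admissible outputs, and let
$$Z=\{y:y_{S_i}\in Z_i\text{ for all }i\}.$$
In the *checked model*, all submitted responses lie in $Z$. The policies in $\Pi$ and the returned policy are supported on $Z$.

**Theorem 7 (Dichotomy under local checks).** In the checked model:

**(i)** If the structure is acyclic, then for all checks and classes, Theorem 3(i) holds with $\beta=0$ and with $2K-1$ in place of $\Lambda_\beta$.

**(ii)** Otherwise, for every $n\ge144$, there are segment spaces, checks and a class of $n$ policies with $N_{\rm MARL}(\varepsilon)\lesssim\varepsilon^{-2}\log n$ and $N_{\rm SARL}(1/(4K))\ge n$.

Part (ii) applies to the four-agent fork–join structure. If training is on-policy, even independent subtasks give a separation.

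**Proposition 8 (On-policy training).** For every prime $K\ge11$, the independent structure has a class, with segments of $K$ tokens, for which the following hold.

- A MARL learner that samples from one fixed member of $\Pi$ needs $O(K/\varepsilon^2)$ rollouts.
- A SARL learner whose submissions and output are confined to responses generated by $\Pi$ needs at least $2^K$ rollouts at accuracy $1/12$.
- A SARL learner that may splice needs $O(K^3/\varepsilon^2)$ rollouts.

### 4.4 Cost of Task Misalignment

Following Su and Wu, suppose the true reward $R\in[0,1]$ satisfies only $\sup|R-\overline R|\le\alpha$. MARL observes the noisy local rewards. SARL observes $R$ with centred noise of variance at most one. Both are judged by $R$.

MARL then reaches accuracy $2\alpha+\varepsilon$ with $N_{\rm MARL}(\varepsilon)$ rollouts. For SARL, the misalignment is amplified by the splicing norm.

**Theorem 9.** **(i)** With the number of rollouts in Theorem 3(i), SARL reaches accuracy $2\beta+\varepsilon+2(\Lambda_\beta+1)\alpha$.

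**(ii)** Suppose $\beta>0$, $\Lambda_\beta\ge12K/\beta$ and $\alpha=1/(2\Lambda_\beta)$. For every integer $n\ge K\Lambda_\beta^2$, there is a class of at most $n$ policies on which accuracy $\beta/(8K)$ costs MARL $O(K^3\beta^{-2}\log n)$ rollouts and costs SARL at least $n/K$.

Up to factors polynomial in $K$ and $1/\beta$, a single agent thus retains logarithmic dependence on $|\Pi|$ only while $\alpha$ is below $1/\Lambda_\beta$. Beyond that level, imperfect local rewards can be exponentially more useful than the true outcome reward.

## 5 Concluding Discussion

Per-agent rewards are essential exactly when credit cannot be recovered cheaply by splicing. For acyclic structures, splicing is always cheap, even under validity checks. Large advantages arise from large critical groups, from cycles combined with checks, and from training that stays on-policy.

**Limitations and Future Work.** The results concern sample complexity with centralized training, and our algorithms enumerate $\Pi$. We have not optimized the polynomial factors or the $O(K)$ changes of accuracy. The SARL lower bounds use noisy rewards and worst-case classes, so they do not predict the gap on a particular benchmark. It remains open whether the full factor $\Lambda_\beta^2$ can be attained with outputs of polynomial length.

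## Appendix A. Sample Complexity for SARL and MARL

All lower bounds use a single prompt, which we omit from the notation.

**Lemma A.1 (Selection).** Let $D\ge1/8$. Suppose i.i.d. rollouts give each $\pi\in\Pi$ a score whose second moment is at most $2D$ and whose mean is within $b$ of $J(\pi)$. Then $O(D\varepsilon^{-2}\log(2|\Pi|))$ rollouts suffice for accuracy $2b+\varepsilon/2$.

*Proof.* By Chebyshev's inequality, an average of $\lceil128D/\varepsilon^2\rceil$ scores is within $\varepsilon/4$ of its mean with probability at least $3/4$. Take the median of $O(\log(2|\Pi|))$ such averages. With probability at least $2/3$, all $|\Pi|$ medians are within $\varepsilon/4$ of their means. Return a policy with the largest median. ∎

**Lemma A.2 (Hiding).** Let $Z\subseteq\mathcal Y$ and $0<\eta\le\gamma/4$. Let $f$ be a finitely supported random element of $\mathcal F$ such that
$$
\max_{\pi\in\Pi}\langle\pi,f\rangle\ge\gamma\ \text{ always},\qquad\mathbb E_f\,f(y)^2\le\eta^2\ \text{ for all }y\in Z.
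$$
Then any SARL learner whose submissions and output are confined to $Z$ needs at least $2/\eta^2$ rollouts for accuracy $\gamma/4$.

*Proof.* Take $r_i=(1+f_i)/2$, and let all $\xi_i$ equal one standard Gaussian variable. Let $\mathbb P_f$ be the law of a run with $N$ rollouts, and let $\mathbb P_0$ be the law when $f=0$. The chain rule gives
$$
\mathbb E_f\,\mathrm{KL}(\mathbb P_0\|\mathbb P_f)=\frac18\sum_{m=1}^N\mathbb E_0\,\mathbb E_f\,f(y^{(m)})^2\le\frac{N\eta^2}{8}.
$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\eta\sqrt N/4$.

Success requires $\langle\hat\pi,f\rangle\ge\gamma/2$. Under $\mathbb P_0$ the output is independent of $f$, so $\mathbb E\langle\hat\pi,f\rangle^2\le\eta^2$. The required event therefore has probability at most $4\eta^2/\gamma^2\le1/4$ under $\mathbb P_0$. Hence $2/3\le1/4+\eta\sqrt N/4$, which gives $N\ge25/(9\eta^2)$. ∎

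### A.1 Proof of Theorem 1

*Upper bound.* Given $x$, submit $y\sim\nu$. Score $\pi$ by $\sigma(y)/\nu(y)$ times the observed outcome. The outcome has conditional second moment at most $2$, so the score has second moment at most $2D_{\varepsilon/4}$. Its bias is at most $\varepsilon/4$, because $\overline R(x,\cdot)\in\mathcal F$. Apply Lemma A.1.

*Lower bound.* Put $\gamma=4\varepsilon$ and suppose $\varepsilon^{-2}\le D<D_\gamma$. Fix a prompt at which the defining property fails for $D$.

For a distribution $\nu$, let $\mathcal B_\nu$ be the compact convex set of $\sigma\ll\nu$ with $\sum\sigma^2/\nu\le D$. For every $\nu$, some $\pi\in\Pi$ satisfies
$$
\gamma<\min_{\sigma\in\mathcal B_\nu}\max_{f\in\mathcal F}\langle\pi-\sigma,f\rangle=\max_{f\in\mathcal F}\Big(\langle\pi,f\rangle-\sqrt{D\langle\nu,f^2\rangle}\Big),
$$
where the equality is the minimax theorem.

Let $\mathcal F_\gamma=\{f\in\mathcal F:\max_\pi\langle\pi,f\rangle\ge\gamma\}$, a compact set. Since $\langle\pi,f\rangle\le1$, every $\nu$ admits some $f\in\mathcal F_\gamma$ with $\langle\nu,f^2\rangle\le1/D$.

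Apply the minimax theorem again, now to the convex hull of $\{f^2:f\in\mathcal F_\gamma\}$. This gives a finitely supported random $f\in\mathcal F_\gamma$ with $\mathbb Ef(y)^2\le1/D$ for all $y$. Lemma A.2 yields $N_{\rm SARL}(\varepsilon)\ge2D$. Let $D$ increase to $D_\gamma$. ∎

### A.2 Proof of Theorem 2

*Upper bound.* Given $x$, draw $i$ uniformly, draw $u\sim\mu_i$, and submit any $y$ with $y_{S_i}=u$. Score $\pi$ by $\pi^\circ_{S_i}(u)/\mu_i(u)$ times the observed reward of agent $i$. The mean is $\mathbb E_x\langle\pi^\circ,\overline R\rangle$, which is within $\varepsilon/4$ of $J(\pi)$. The second moment is at most $2C_{\varepsilon/4}$. Apply Lemma A.1.

*Lower bound.* Put $\varepsilon=\kappa/(2K)$ and fix a prompt. Run an optimal learner, with $N=N_{\rm MARL}(\varepsilon)$ rollouts, on noiseless zero rewards. Let $m_i(u)$ be the expected number of submissions with $y_{S_i}=u$. Let $o_i$ be the expected $S_i$-marginal of the output. The measure
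$$\tau_i=4Km_i+(4/\varepsilon)\,o_i$$
has mass $4KN+8K/\kappa$.

Fix $\pi\in\Pi$ and let $A_i=\{u:\pi_{S_i}(u)>\tau_i(u)\}$. Then $\tau_i(A_i)\le1$, so $m_i(A_i)\le1/(4K)$ and $o_i(A_i)\le\varepsilon/4$.

Consider the noiseless task $r_i=\mathbf 1_{A_i}$, and couple its run with the zero run. The two runs agree unless some submission meets some $A_i$, which has probability at most $1/4$. By Markov's inequality, the output of the zero run has value above $\varepsilon$ on this task with probability at most $1/4$.

Thus $J(\hat\pi)\le\varepsilon$ with probability at least $1/2$. The learner succeeds with probability at least $2/3$, so $J(\pi)\le2\varepsilon$. Equivalently, $\sum_i\pi_{S_i}(A_i)\le\kappa$.

Let $\pi^\circ$ be the restriction of $\pi$ to responses that avoid every $A_i$. It has mass at least $1-\kappa$, and $\pi^\circ_{S_i}\le\tau_i$. Normalizing $\tau_i$ gives the required $\mu_i$. ∎

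## Appendix B. Relative Efficiency: Upper Bounds

### B.1 Proof of Theorem 3(i)

Let $c$ attain $\Lambda=\Lambda_\beta$. For $f\in\mathcal F$, the term $f_i$ has the same value at $y^U$ and at $y^{U\cap S_i}$. Hence
$$
\Big|\sum_Uc_Uf(y^U)-f(y)\Big|\le\operatorname{err}(c)\le\beta.\tag{1}
$$

Fix $x$ and $\pi$, and take $\mu_i$ and $\pi^\circ$ from the definition of $C=C_{\varepsilon/4}$. For each $U\in\Delta$, choose a scope $S_i\supseteq U$. The map $y\mapsto y^U$ depends only on $y_{S_i}$. Let $\sigma^U$ and $\nu^U$ be the images of $\pi^\circ_{S_i}$ and $\mu_i$ under this map, so that $\sigma^U\le C\nu^U$. Set
$$
\sigma=\sum_Uc_U\sigma^U,\qquad\nu=\frac1\Lambda\sum_U|c_U|\,\nu^U .
$$
The distribution $\nu$ does not depend on $\pi$. We have $|\sigma|\le C\Lambda\nu$ and $\|\sigma\|_1\le\Lambda$, so $\sum\sigma^2/\nu\le C\Lambda^2$.

By (1), $\|\sigma-\pi^\circ\|_{\mathcal S}\le\beta$. Therefore $\|\sigma-\pi\|_{\mathcal S}\le\beta+\varepsilon/4$. The score of Appendix A.1 and Lemma A.1 give the first inequality. Theorem 2 gives the second. ∎

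### B.2 Proof of Proposition 5

Möbius inversion within each scope shows that $\operatorname{err}(c)=0$ exactly when
$$
\sum_{U\supseteq W}c_U=\mathbf 1[W\in\Delta]\quad\text{for all }W\subseteq[K].\tag{2}
$$
System (2) has a unique solution indexed by all subsets of $[K]$. Every maximal set in its support lies in $\Delta$, so the solution is supported on $\Delta$.

Thus $\Lambda_0$ is the $\ell_1$ norm of the coefficients of $\mathbf 1_\Delta$ in the basis of functions $W\mapsto\mathbf 1[W\subseteq U]$. This basis is closed under products, so the norm is submultiplicative. The functions $\mathbf 1[j\notin W]$ and $\mathbf 1[j\in W]$ have norms $1$ and $2$.

**(a)** Give weight $+1$ to each $S_i$, and weight $-1$ to $S_i\cap S_k$ for each edge $ik$ of a join tree. The scopes that contain a given $W\in\Delta$ form a nonempty subtree, which has one more vertex than edges. So (2) holds. If $[K]\in\Delta$, put weight $1$ on $[K]$ alone.

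**(b)** The indicator of a single set $U$ has norm at most $2^{|U|}$, and $\sum_{U\in\Delta}2^{|U|}\le K3^w$.

**(c), upper bound.** We build a decision tree for "$W\in\Delta$" whose queries have the form "$j\in W$?". At a node, let $I$ and $O$ be the elements known to be inside and outside $W$. Call a scope *live* if it contains $I$.

If no scope is live, reject. If $[K]\setminus O\in\Delta$, accept. Otherwise $[K]\setminus O$ contains a critical group $B$, and every live scope misses an element of $B\setminus I$. Query an element of $B\setminus I$ that at least a fraction $1/h$ of the live scopes miss.

Each positive answer multiplies the number of live scopes by at most $1-1/h$. So an accepting leaf has $|I|\le h\ln K$. Different leaves have different sets $I$, and the indicator of a leaf has norm at most $2^{|I|}$. Hence
$$\Lambda_0\le\sum_{a\le h\ln K}\binom Ka2^a\le(2K+1)^{h\ln K}.$$

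**(c), lower bound.** Given functions $\rho_i$ on the subsets of $S_i$, write $\rho(U)=\frac1K\sum_i\rho_i(U\cap S_i)$. The definition of $\operatorname{err}$ gives
$$
\rho([K])\le\Lambda_\beta\max_{U\in\Delta}|\rho(U)|+\beta\max_i\|\rho_i\|_\infty.\tag{3}
$$
Let $B$ be a critical group of size $h$. For each $j\in B$, choose $i(j)$ with $S_{i(j)}\supseteq B\setminus\{j\}$. These indices are distinct, since no scope contains $B$.

Let $\chi_A(U)=(-1)^{|A\setminus U|}$. Define
$$
\rho_{i(j)}=K2^{-h}\sum_{A\subseteq B\setminus\{j\}}\frac{\chi_A}{|B\setminus A|},
$$
and let the other $\rho_i$ vanish. The weights $1/|B\setminus A|$ sum to $2^h-1$ over all $j$ and $A$. By symmetry, $\|\rho_i\|_\infty\le K/h$. Also
$$\rho(U)=2^{-h}\sum_{A\subsetneq B}\chi_A(U)=\mathbf 1[B\subseteq U]-2^{-h}\chi_B(U).$$
Now (3) gives $1-2^{-h}\le2^{-h}\Lambda_\beta+\beta K/h$. ∎

## Appendix C. Relative Efficiency: The General Lower Bound

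For a group $G$ generated by a set $E$ of involutions, let $G[A]$ be the subgroup generated by $A\subseteq E$. A *coset cycle* of length $m\ge2$ is a sequence $(g_k,A_k)_{k\in\mathbb Z_m}$ such that, for all $k$,
$$
g_{k+1}\in g_kG[A_k],\qquad g_kG[A_{k-1}\cap A_k]\ \cap\ g_{k+1}G[A_k\cap A_{k+1}]=\emptyset .
$$

**Theorem C.1 (Otto, 2012; see also Otto, 2020, Sections 3 and 5).** Let $E$ and $\Omega$ be finite sets, with an involutive permutation of $\Omega$ assigned to each $e\in E$. For every $m\ge2$, there is a finite group $G$, generated by distinct involutions identified with $E$, that has no coset cycle of length at most $m$. Moreover, $G$ acts on $\Omega$ from the right, with each $e$ acting by its assigned permutation.

The following consequence is also due to Otto. We include the short proof.

**Lemma C.2.** Suppose $G$ has no coset cycle of length at most $\max(K,3)$. Take any $K$ cosets of the form $gG[A]$. Their intersection graph is chordal, and the cosets in any clique have a common element.

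*Proof.* The absence of cycles of length $2$ says that $G[A]\cap G[A']=G[A\cap A']$. So a nonempty intersection of such cosets is another such coset.

Suppose cosets $(H_k)_{k\in\mathbb Z_m}$ have nonempty consecutive intersections and empty consecutive triple intersections. Choosing $g_k\in H_{k-1}\cap H_k$ then gives a coset cycle. This rules out chordless cycles of length $4,\dots,K$. With $m=3$, it shows that three pairwise intersecting cosets have a common element.

For a larger clique, intersect one member with each of the others and use induction. ∎

### C.1 Proof of Theorem 3(ii)

Write $\Lambda=\Lambda_\beta$, and let $n\ge K\Lambda^2$ be an integer.

**Step 1: a dual witness.** Linear programming duality gives
$$\Lambda=\max\Big\{\rho([K])-\beta\max_i\|\rho_i\|_\infty\ :\ |\rho|\le1\text{ on }\Delta\Big\},$$
with $\rho$ as in (3). For a maximizer, $M=\max_i\|\rho_i\|_\infty\ge\rho([K])\ge\Lambda$. After dividing by $M$, we have
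$$
|\rho_i|\le1,\qquad|\rho(U)|\le1/\Lambda\ \text{ for }U\in\Delta,\qquad\rho([K])\ge\beta.\tag{4}
$$
Define $\hat\rho_i$ by $\rho_i(U)=\sum_{W\subseteq U}\hat\rho_i(W)$.

**Step 2: a locally covered family.** Let $\Omega=[n]\times[K]^n$. For $\omega=(s,i_1,\dots,i_n)$, call $s$ its *label*, and set
$$
X_t(\omega)=\begin{cases}[K]&t=s,\\ S_{i_t}&t\ne s,\end{cases}\qquad b_j(\omega)=\{t:j\in X_t(\omega)\}.
$$
The tuple $b_{S_i}=(b_j)_{j\in S_i}$ carries the same information as $(X_t\cap S_i)_{t\in[n]}$.

Let $\mu_i^0$ be the law under which these $n$ coordinates are independent copies of $S_k\cap S_i$, with $k$ uniform on $[K]$. Now draw $\omega$ uniformly among the points with label $t$. All coordinates other than $t$ have their $\mu_i^0$ law. Coordinate $t$ equals $S_i$, a value whose $\mu_i^0$-probability is at least $1/K$. So the law of $b_{S_i}$ given label $t$ is at most $K\mu_i^0$.

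**Step 3: an acyclic lift.** For each $i$ and each pair $\omega\ne\omega'$ with $b_{S_i}(\omega)=b_{S_i}(\omega')$, introduce a generator *of type $i$* that transposes $\omega$ and $\omega'$. Take $G$ from Theorem C.1 with $m=\max(K,3)$.

Let $G_j$ be generated by all generators whose type $i$ satisfies $j\in S_i$. This subgroup preserves $b_j$. Define
$$
\mathcal Y_j=\big\{\{\omega\}\times gG_j:\ \omega\in\Omega,\ g\in G\big\},
$$
which is a partition of $\Omega\times G$. For $y_j=\{\omega\}\times gG_j$, the value $b_j(y_j):=b_j(\omega g)$ is well defined. Put $X_t(y)=\{j:t\in b_j(y_j)\}$.

Give the point $(\omega,g)$ the label of $\omega g$. Policy $\pi^t$ draws a uniform point with label $t$, and lets each $y_j$ be the cell of $\mathcal Y_j$ that contains it. Let $\Pi=\{\pi^1,\dots,\pi^n\}$.

We claim that $C_0\le K$. Let $G^{(i)}$ be generated by the generators of type $i$. Its orbits on $\Omega$ are exactly the fibres of $b_{S_i}$. Draw $(\omega,g)$ uniformly, so that $\omega g$ is uniform on $\Omega$. Given $(\omega,gG^{(i)})$, the element $\omega g$ is uniform on its fibre.

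The tuple $y_{S_i}$ is a function of $(\omega,gG^{(i)})$, because $G^{(i)}\subseteq G_j$ for $j\in S_i$. Hence $y_{S_i}$ is conditionally independent of the label given $b_{S_i}(\omega g)$. So $\pi^t_{S_i}$ arises from the law in Step 2 through a Markov kernel that does not depend on $t$. Extend this kernel arbitrarily to the support of $\mu_i^0$, and let $\mu_i$ be the image of $\mu_i^0$. Then $\pi^t_{S_i}\le K\mu_i$, as claimed.

**Step 4: the rewards.** Fix any $y\in\mathcal Y$, and join $j$ to $k$ when $y_j\cap y_k\ne\emptyset$. Adjacent cells have the same first coordinate $\omega$. By Lemma C.2, this graph is chordal, and the cells of any clique share a point.

Order the vertices so that each $j$, together with its earlier neighbours, forms a clique $Q_j$. Classifying nonempty cliques by their last vertex gives
$$
\mathbf 1[W\text{ is a clique}]=\mathbf 1[W=\emptyset]+\sum_j\Big(\mathbf 1[W\subseteq Q_j]-\mathbf 1[W\subseteq Q_j\setminus\{j\}]\Big).
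$$
The first term cancels the negative term of the first vertex. So the right side has the form $\sum_{a=1}^{2K-1}\epsilon_a\mathbf 1[W\subseteq U_a]$, where $\epsilon_a=\pm1$ and each $U_a$ lies in some $Q_j$.

Define
$$
f_i^t(y)=\frac1{2K}\sum_{\substack{W\subseteq S_i\cap X_t(y)\\ W\text{ a clique}}}\hat\rho_i(W)=\frac1{2K}\sum_a\epsilon_a\,\rho_i\big(U_a\cap X_t(y)\cap S_i\big).
$$
The first expression depends only on $y_{S_i}$. The second shows that $|f_i^t|\le1$. Therefore $f^t=\frac1K\sum_if_i^t$ belongs to $\mathcal F$, and
$$
f^t(y)=\frac1{2K}\sum_a\epsilon_a\,\rho\big(U_a\cap X_t(y)\big).\tag{5}
$$

**Step 5: hiding.** On the support of $\pi^t$, the graph is complete and $X_t(y)=[K]$. There,
$$f^t(y)=\frac{\rho([K])}{2K}\ge\gamma:=\frac{\beta}{2K}.$$

For an arbitrary $y$ and each $j$, choose a common point of the cells in $Q_j$, and let $s_j$ be its label. If $t\ne s_j$, then $Q_j\cap X_t(y)$ lies in a scope, by the definition of $X_t$. By (4) and (5),
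$$
|f^t(y)|\le1/\Lambda\quad\text{for all but at most }K\text{ values of }t.\tag{6}
$$
For uniform $t$, we obtain
$$\mathbb E_tf^t(y)^2\le\Lambda^{-2}+K/n\le\eta^2:=2/\Lambda^2.$$
The hypothesis $\Lambda\ge12K/\beta$ gives $\eta\le\gamma/4$. Lemma A.2 now yields $N_{\rm SARL}(\beta/(8K))\ge\Lambda^2$.

Finally, take $n=\lceil K\Lambda^2\rceil$, so that $\log n\lesssim K$. Theorem 2 and $C_0\le K$ give the MARL bound. ∎

### C.2 Proof of Corollary 4

If $\Lambda_\beta$ is polynomially bounded, apply Theorem 3(i) with $\beta=\varepsilon/4$ and with $\varepsilon/2$ in place of $\varepsilon$.

Conversely, suppose SARL keeps pace. Either $\Lambda_\beta<12K/\beta$, or the class of Theorem 3(ii) gives
$$\Lambda_\beta^2\le N_{\rm SARL}(\beta/(8K))\le\operatorname{poly}(K,1/\beta).\qquad ∎$$

## Appendix D. The Explicit Separation

The construction has three parts. Rewards cancel along certain lines. Pairwise tests certify that a response encodes such a line. A bounded gate suppresses the average reward whenever a test fails.

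### D.1 Lines

Let $p$ be an odd prime and $V$ a finite vector space over $\mathbb F_p$. A *matching system* consists of vectors $v_t\in V$ and linear forms $\ell_t$, indexed by a set $T$ with $|T|\ge2$, such that:

- $\ell_t(v_s)=0$ if and only if $s=t$;
- $\{v_t\}$ is the solution set of a system of equations of degree at most two.

We use two examples.

**System A.** Take $T=\{0,1\}^{p-1}$, $V=\mathbb F_p^p$ and $v_s=(1,s)$. Let
$$\ell_t(z)=\sum_{k=1}^{p-1}\big(t_kz_0+(1-2t_k)z_k\big).$$
Then $\ell_t(v_s)$ is the Hamming distance between $s$ and $t$, which is less than $p$. The equations are $z_0=1$ and $z_k^2=z_k$.

**System B.** Take $p=3$, $T=[n]$ and $V=\mathbb F_3^n$. Let $v_s$ be $0$ in coordinate $s$ and $1$ elsewhere, and let $\ell_t(z)=z_t$. The equations are $\sum_k(1-z_k)=1$ and $(1-z_k)(1-z_l)=0$ for $k\ne l$.

A *line with label $s$* is a tuple $w=(w_\lambda)_{\lambda\in\mathbb F_p}$ with $w_\lambda=w_0+\lambda v_s$. Fix $\psi:\mathbb F_p\to\{-1,0,1\}$ that takes each nonzero value $(p-1)/2$ times, and put
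$$
\Psi_t(w)=\frac1p\sum_\lambda\psi(\ell_t(w_\lambda)).
$$
If the label is $s\ne t$, then $\ell_t(w_\lambda)$ runs through all of $\mathbb F_p$. So, on a line with label $s$,
$$
\Psi_t(w)=\mathbf 1[s=t]\,\psi(\ell_t(w_0)).\tag{7}
$$

Define a distribution $P_t$ on lines as follows. Draw $w_0$ uniformly. Use label $t$ if $\psi(\ell_t(w_0))=1$, and a fixed label $t'\ne t$ otherwise. Then
$$\mathbb E_{P_t}\Psi_t=\frac{p-1}{2p}\ge\frac13.$$
Each map $w_0\mapsto w_\lambda$ is at most two-to-one. So under $P_t$, every $w_\lambda$ has density at most $2$ with respect to the uniform law.

### D.2 Sharing a Line

**Lemma D.1.** Fix a matching system and a set $B$ of agents, partitioned into nonempty blocks $(B_\lambda)_{\lambda\in\mathbb F_p}$. There are segment spaces, a test for each pair of segments, maps $w_\lambda(y)$, and distributions $\pi^t$ with the following properties.

1. Each $w_\lambda(y)$ depends only on $y_{B\setminus B_\lambda}$. If all tests pass, then $w(y)$ is a line.
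2. Under $\pi^t$, all tests pass and $w(y)\sim P_t$.
3. For each $j\in B$, some distribution $\mu^{-j}$ satisfies $\pi^t_{B\setminus\{j\}}\le2\mu^{-j}$ for all $t$. If $j\in B_0$, this marginal does not depend on $t$.

For System A, each segment space is a vector space over $\mathbb F_p$ of dimension $O(|B|p^2)$.

*Proof.* Agent $j$ holds a share $a_{j,\lambda}\in V$ for each $\lambda$ with $j\notin B_\lambda$. Define
$$w_\lambda=\sum_{j\notin B_\lambda}a_{j,\lambda}.$$
The tuple $w$ is a line exactly when $w_\lambda-w_0=\lambda(w_1-w_0)$ for all $\lambda$ and $w_1-w_0\in\{v_t\}$. These conditions form $M$ equations of degree at most two in the shares, with $M\le p^2+p$ for System A. Each monomial involves at most two agents, so the system can be written as
$$
\sum_{\{j,k\}\subseteq B}q_{\{j,k\}}(a_j,a_k)=0\quad\text{in }\mathbb F_p^M.\tag{8}
$$

The segment $y_j$ consists of $a_j$ and of tags $e_{jk}\in\mathbb F_p^M$ for $k\ne j$. The linear constraint $\sum_ke_{jk}=0$ is part of the definition of $\mathcal Y_j$. The pair $\{j,k\}$ passes its test if
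$$e_{jk}+e_{kj}=q_{\{j,k\}}(a_j,a_k).$$
Summing all the tests gives (8), which proves property 1.

Suppose the shares satisfy (8), and fix $j$. We claim that any choice of $(e_{kl})_{k,l\ne j}$ that passes the tests within $B\setminus\{j\}$ extends uniquely to tags that pass all tests. The constraint at $k$ determines $e_{kj}$. The test of $\{j,k\}$ then determines $e_{jk}$. Finally, $\sum_ke_{jk}$ equals the left side of (8), so the constraint at $j$ holds.

To sample $\pi^t$, draw $w\sim P_t$, then uniform shares with sums $w_\lambda$, then uniform tags that pass all tests. This gives property 2.

By the claim, $y_{B\setminus\{j\}}$ arises from $a_{B\setminus\{j\}}$ through a kernel that depends on neither $a_j$ nor $t$. Let $j\in B_\lambda$. For $\lambda'\ne\lambda$, one share of $w_{\lambda'}$ is missing, so its remaining shares are uniform and independent of $w$ and of the other remaining shares. The shares of $w_\lambda$ are uniform given their sum.

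Thus the density of $a_{B\setminus\{j\}}$ with respect to the uniform law equals the density of $w_\lambda$. It is at most $2$, and it equals $1$ when $\lambda=0$. Let $\mu^{-j}$ be the image of the uniform law under the kernel. This proves property 3. ∎

### D.3 A Gate for All Pairwise Tests

No reward sees all the tests. The next lemma shows that an average of bounded rewards can nevertheless compute their conjunction with exponentially small error. For a graph $\Gamma$ on $B$, let $\Gamma-j$ be the graph obtained by deleting the edges at $j$.

**Lemma D.2.** Let $B'\subseteq B$ have size $16p$. There is a function $\phi$ on graphs, with $|\phi|\le2$, such that
$$
\frac1{|B'|}\sum_{j\in B'}\phi(\Gamma-j)
$$
equals $1$ if $\Gamma$ has no edges, and has absolute value at most $2^{-p}$ otherwise.

*Proof.* Let $\delta$ be the indicator of the edgeless graph. Define the operators
$$(L_j\varphi)(\Gamma)=\varphi(\Gamma)-\varphi(\Gamma-j),\qquad L=\frac1{|B'|}\sum_{j\in B'}L_j.$$
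The $L_j$ are commuting idempotents. Let $W$ be the set of values of $k\ge1$ independent uniform draws from $B'$. Then
$$
L^k\delta(\Gamma)=\mathbb E_W\sum_{U\subseteq W}(-1)^{|U|}\,\mathbf 1[U\text{ is a vertex cover of }\Gamma].\tag{9}
$$
If some $j\in W$ lies in no minimal vertex cover contained in $W$, then the terms for $U$ and $U\cup\{j\}$ cancel. So only unions of minimal vertex covers contribute. We claim that at most $4^k$ such unions have size at most $k$.

First, there are at most $2^k$ minimal covers of size at most $k$. Each is found by repeatedly picking an uncovered edge and choosing one of its two endpoints.

Second, let $W$ be such a union and fix a minimal cover $A\subseteq W$. Let $A'$ consist of the vertices of $A$ whose neighbours all lie in $W$. Take any $v\in W\setminus A$. It belongs to a minimal cover $A_v\subseteq W$, so it has a neighbour $u\notin A_v$. All neighbours of $u$ lie in $A_v$. Also $u\in A$, because $A$ covers the edge $uv$. Thus $u\in A'$.

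It follows that $W$ is the union of $A$ and the neighbourhood of $A'$. So $W$ is determined by the pair $(A,A')$, and there are at most $4^k$ such pairs. This proves the claim.

Each $W$ has probability at most $(k/(16p))^k$, and its inner sum in (9) has absolute value at most $2^k$. For $1\le k\le p$, we get
$$\|L^k\delta\|_\infty\le\Big(\frac{k}{2p}\Big)^k\le2^{-k}.$$
Take $\phi=\sum_{k=0}^{p-1}L^k\delta$, so that $|\phi|\le2$. The average in the statement is $(I-L)\phi=\delta-L^p\delta$. The term $L^p\delta$ vanishes at the edgeless graph and is at most $2^{-p}$ in absolute value elsewhere. ∎

### D.4 Proof of Theorem 6

We have $p\ge11$, and Bertrand's postulate gives $p>\sqrt h/8$. Let $B$ be a critical group of size $h$. Partition it into $p$ blocks of size at least $16p$, with the last agent of $B$ in $B_0$. Choose $B_\lambda'\subseteq B_\lambda$ of size $16p$, and let $\phi_\lambda$ be its gate from Lemma D.2.

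Give each agent outside $B$ a single possible output. Take $\Pi=\{\pi^t\}$ from Lemma D.1 with System A. Every scope misses some member of $B$, so $C_0\le2$. Theorem 2 then gives the MARL bound. By property 3, only the conditional law of the last agent of $B$ depends on $t$.

Let $\Gamma(y)$ be the graph of failed tests. As in Appendix B.2, choose distinct indices $i(j)$ with $S_{i(j)}\supseteq B\setminus\{j\}$. For $j\in B'_\lambda$, define
$$
f^t_{i(j)}(y)=\tfrac12\,\phi_\lambda\big(\Gamma(y)-j\big)\,\psi\big(\ell_t(w_\lambda(y))\big).
$$
This function is bounded by $1$ and does not depend on $y_j$. Let all other $f^t_i$ vanish, so that $f^t\in\mathcal F$.

Put $\theta=8p^2/K$, which lies in $[h/(8K),\,1/2]$. By Lemma D.2, there are two cases for a response $y$.

- If all tests pass, then $f^t(y)=\theta\,\Psi_t(w(y))$. By (7), this is nonzero for at most one $t$.
- If some test fails, then $|f^t(y)|\le\theta2^{-p}$ for every $t$.

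Hence $\langle\pi^t,f^t\rangle\ge\gamma:=\theta/3$. For uniform $t$ and every $y$, we also have $\mathbb E_tf^t(y)^2\le\eta^2:=\theta^22^{1-p}$. Since $p\ge11$, we have $\eta\le\gamma/4$.

By Lemma A.2, accuracy $\gamma/4$ requires at least $2/\eta^2\ge2^p$ rollouts. Since $h/(96K)\le\gamma/4$, the theorem follows. ∎

## Appendix E. Restricted Exploration

Theorem 2 remains valid in the checked model. The proof of its lower bound is unchanged. For the upper bound, restrict each $\mu_i$ to patterns that occur in $Z$, renormalize, and submit an admissible extension of the sampled pattern.

### E.1 Proof of Theorem 7

**(i)** Order each $\mathcal Y_j$. For $y\in Z$, redefine $y^U$ as the lexicographically first member of $Z$ that agrees with $y$ on $U$. It depends only on $y_U$. We claim that, for $f\in\mathcal F$,
$$
f(y)=\sum_if(y^{S_i})-\sum_{ik\text{ an edge of the join tree}}f(y^{S_i\cap S_k}).\tag{10}
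$$

Fix a term $f_l$ and root the tree at $l$. Let $i\ne l$ have parent $k$, and put $U=S_i\cap S_k$. Deleting the edge $ik$ splits the scopes into two sides that share only the coordinates in $U$. So the admissible extensions of $y_U$ form a product of two sets, one for each side.

Fixing all of $y_{S_i}$ restricts only the factor on the side of $i$. The lexicographically first element of a product consists of the first elements of its factors. Hence $y^{S_i}$ and $y^U$ agree on the side of $k$, which contains $S_l$.

For $f_l$, all terms in (10) therefore cancel except $f_l(y^{S_l})=f_l(y)$. This proves (10). It is an exact version of (1) with $\|c\|_1\le2K-1$, and the proof in Appendix B.1 applies.

**(ii)** Join two agents if they lie in a common scope. By Beeri et al. (1983), a structure has a join tree if and only if this graph is chordal and each of its cliques lies in a scope. A clique outside $\Delta$ contains a critical group of size at least $3$. So one of the following two cases holds. In both, we use System B and give each unused agent a single possible output.

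*Case 1: there is a critical group $B$ of size at least $3$.* Split $B$ into three blocks and apply Lemma D.1. Every pair in $B$ lies in a scope, so the checks can enforce all the tests.

For each $\lambda$, choose one $j\in B_\lambda$ and set $f^t_{i(j)}=\psi(\ell_t(w_\lambda))$, with $i(j)$ as in Appendix B.2. Every scope misses a member of $B$, so $C_0\le2$.

*Case 2: there is a chordless cycle $j_1,\dots,j_m$ with $m\ge4$.* Apply Lemma D.1 to three agents in singleton blocks. Give the first two segments to $j_1$ and $j_2$, and give a copy of the third to each of $j_3,\dots,j_m$.

A scope contains at most two vertices of the cycle. So it sees at most two of the three segments, and $C_0\le2$.

Choose a scope for each edge of the cycle; these scopes are distinct. The scopes of $j_1j_2$, $j_2j_3$ and $j_mj_1$ check the three pairwise tests. Each of them can compute a different $w_\lambda$, and carries the term $\psi(\ell_t(w_\lambda))$. The scopes of the remaining edges check that the copies are equal.

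In both cases, let all other terms vanish. On $Z$, the tuple $w(y)$ is a line and $f^t=(3/K)\Psi_t(w)$. Apply Lemma A.2 with $\gamma=1/K$ and $\eta^2=9/(K^2n)$. The condition $\eta\le\gamma/4$ holds because $n\ge144$. Since $K\ge3$, the resulting bound is $2K^2n/9\ge n$. Theorem 2 gives the MARL bound. ∎

### E.2 Proof of Proposition 8

Use System A with $p=K$, and let the $K$ segments be $w_0,\dots,w_{p-1}$. The class consists of all the $P_t$, together with a policy $P_*$ that draws $w_0$ uniformly and uses one fixed label.

Every single-segment marginal of $P_*$ is uniform. So $C_0\le2$, and the MARL estimator of Appendix A.2 can sample from $P_*$ alone. This gives the first claim.

The class generates only lines. By (7), Lemma A.2 applies with $Z$ the set of lines, $f^t=\Psi_t$, $\gamma=1/3$ and $\eta^2=2^{1-K}$. This gives the second claim.

The third claim follows from Theorem 3(i) and $\Lambda_0\le2K-1$. ∎

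## Appendix F. Imperfect Task Alignment

### F.1 Proof of Theorem 9

**(i)** Use the score from Appendix B.1. Since $\|\sigma\|_1\le\Lambda_\beta$,
$$
|\langle\sigma-\pi,R\rangle|\le|\langle\sigma-\pi,\overline R\rangle|+(\Lambda_\beta+1)\alpha\le\beta+\varepsilon/4+(\Lambda_\beta+1)\alpha .
$$
The bound on the second moment is unchanged. Apply Lemma A.1.

**(ii)** Write $\Lambda=\Lambda_\beta$, and use the construction of Appendix C.1 with the given $n$. Keep the local rewards $r_i=(1+f_i^t)/2$. Define the true reward by
$$
R=\frac{1+\tilde f^t}{2},\qquad\tilde f^t=f^t\cdot\mathbf 1\big[|f^t|>1/\Lambda\big].
$$
Then $|R-\overline R|\le1/(2\Lambda)=\alpha$.

On the support of $\pi^t$, we have $f^t\ge\gamma=\beta/(2K)>1/\Lambda$, so $\tilde f^t=f^t$ there. By (6), for every $y$,
$$\mathbb E_t\tilde f^t(y)^2\le\eta^2:=K/n,$$
and $\eta\le1/\Lambda\le\gamma/4$.

The proof of Lemma A.2 uses membership in $\mathcal F$ only to ensure that the task is legitimate. It therefore applies to $\tilde f^t$, and shows that SARL needs at least $2n/K$ rollouts.

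For MARL, $2\alpha\le\beta/(12K)$, so accuracy $\beta/(24K)$ with respect to $\overline R$ suffices. By Theorem 2 and $C_0\le K$, this takes $O(K^3\beta^{-2}\log n)$ rollouts. ∎
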